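\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\esi}{\trianglelefteq}

\title{Two-Sided Bounds for the Shtarkov--MDL Complexity\\
via Hellinger Entropy and Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
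\maketitle

\begin{abstract}
Gr\"unwald and Mehta control excess risk by the normalized maximum
likelihood (NML) complexity, the minimax log-loss regret of an associated
family of product distributions. For bounded losses and learning rate
$\eta\le1$, they bound this complexity by $3\E[T_n]+n\eta\sigma^2$, where
$T_n$ is the supremum of an empirical process and $\sigma$ measures the
diameter of the model. We improve the bound to $e^{\eta}\E[T_n]$, with no
diameter term, and give a version that requires no boundedness. We then prove
converses. For every model with bounded loss, a covering number and a local
expected supremum determine the NML complexity up to universal constants. Such
a characterization was previously known for Gaussian location models. For an
arbitrary family of product distributions with finite regret, Hellinger
entropy and an offset empirical process determine the regret up to a nearly
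logarithmic factor. An explicit family of binary experts shows that this factor
is optimal up to $(\log\log n)^2$. The upper bounds allow arbitrary penalties
and give excess risk bounds for penalized and randomized estimators.
\end{abstract}

\section{Introduction}

This paper answers four questions about the NML complexity $\log S(\F)$ of a
family $\F$ of product distributions:
\begin{enumerate}[label=(\Alph*)]
\item We bound it by the expected supremum of an empirical process, with no
variance term. A second form of the bound holds for unbounded losses.
\item For bounded losses, we show that the localized bound is tight up to
universal constants for every model.
\item We characterize it for all families up to a nearly logarithmic factor,
and show that this characterization must lose such a factor.
\item We derive excess risk bounds for penalized and randomized estimators.
\end{enumerate}

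Our starting point is the work of \citet{gm}. Their first main result bounds
the annealed excess risk of an estimator by its empirical excess loss plus a
complexity, whose data-independent form is
$\comp_\eta(\F)=\eta^{-1}\log S(\F)$. That result is an identity between
exponential moments, so its usefulness depends on how well the complexity can
be evaluated. Their second main result supplies the evaluation. If loss
differences are at most $1/2$, the loss is $L$-Lipschitz, $\F$ has $L_2(P)$
diameter $\varepsilon$, and $\eta\le1$, then
\begin{equation}\label{eq:gm}
\comp_\eta(\F)\le 3\E[T_n]+n\eta\sigma^2\le 6n\rad_n(\G)+n\eta\sigma^2,
\qquad \sigma=eL\varepsilon .
\end{equation}
Here $\E[T_n]$ is their $H$-local complexity and $\rad_n(\G)$ is the Rademacher
complexity of the loss class. We strengthen \eqref{eq:gm} and prove converses
to it. Table~\ref{tab:bounds} lists the bounds, and
Section~\ref{sec:notions} defines the quantities in them.

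\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Assumption & Bound & Result\\
\midrule
bounded loss & $\comp_\eta\le e^\eta\E[T_n]\le2e^\eta n\rad_n(\G)$
 & Corollary~\ref{cor:gm}\\
none & $\log S\le\kappa\E\sup_f\sum_i(\max\{L_{f,i},1/\kappa\}-1)$
 & Theorem~\ref{thm:first}\\
bounded loss, $\eta\le1$ & $\Psi/76\le\log S\le e\,\Psi$
 & Theorem~\ref{thm:second}\\
finite regret & $\Ent+M\lesssim\log S\lesssim1+\Ent+(B\log B)\,M$
 & Theorem~\ref{thm:third}\\
\bottomrule
\end{tabular}
\caption{The main bounds. $L_{f,i}$ is a likelihood ratio and $\kappa\ge1$ is
arbitrary. For a fixed i.i.d.\ family, or a fixed finite alphabet,
$B=O(\log n)$.}
\label{tab:bounds}
\end{table}

\paragraph{Problem A: NML and Expected Suprema}
The proof of \eqref{eq:gm} follows \citet{oh}. It discards the negative drift
of the log-likelihood ratios and applies a concentration inequality, which
introduces the variance term. In the Gaussian location model the drift cancels
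the variance: by an inequality of \citet{mcmullen} and \citet{vitale}, the
regret is at most the Gaussian width \citep[see][]{mourtada}.
Theorem~\ref{thm:first} establishes this cancellation for general product
measures. It removes the term $n\eta\sigma^2$ and the Lipschitz assumption from
\eqref{eq:gm}, and replaces $3$ by $e^\eta$.

\paragraph{Problem B: A Converse for Bounded Losses}
\citet{mourtada} showed that, for a Gaussian location model with mean set
$A\subset\reals^n$, the minimax regret is of the order of
$\inf_r\{\log N(A,r)+\sup_{\theta\in A}w(A\cap B(\theta,r))\}$, where $N$ is the
covering number and $w$ the Gaussian width. He also observed that the earlier
general upper bounds, including that of Gr\"unwald and Mehta, lack matching
lower bounds. Theorem~\ref{thm:second} gives the corresponding characterization
for every product family with bounded likelihood ratios, with $H$-local
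complexity in place of Gaussian width. The same statement with Rademacher
complexity is false (Section~\ref{sec:rad}).

\paragraph{Problem C: A Converse without Boundedness}
Probabilities close to zero are a central difficulty of log-loss prediction.
The upper bounds of \citet{cbl}, \citet{rs}, \citet{bfr} and \citet{jpr} treat
them through various sup-norm or sequential entropies. The accompanying lower
bounds concern particular classes, or classes of polynomial entropy with
adversarial side information. Theorem~\ref{thm:third} is two-sided for each
individual product family, on any alphabet and at every sample size, assuming
only that the regret is finite. We know of no earlier result of this
generality.

\paragraph{Problem D: Penalties and Excess Risk}
For penalized empirical risk minimization (ERM), \citet{gm} reduce the excess
risk to a weighted Shtarkov integral, which they do not evaluate.
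Theorem~\ref{thm:first} bounds this integral for every penalty.

\paragraph{Additional Features and Limitations}
The leading constant in Theorem~\ref{thm:first}(a) is best possible, and its
proof is a short induction. All our results concern product distributions, that
is, static experts, whereas the works cited under Problem C also allow experts
that depend on the past. We do not change the exponents in the ERM rates of
\citet{gm}, which are already optimal for classification.

\paragraph{Contents}
Section~\ref{sec:notions} fixes the notation. Section~\ref{sec:first} contains
the upper bounds, Section~\ref{sec:twosided} the two-sided bounds, and
Section~\ref{sec:applications} applications. Section~\ref{sec:discussion}
discusses related techniques and open problems, and is followed by a glossary.
The longer proofs are in the appendix.

\section{The Complexity Notions}\label{sec:notions}

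\subsection{Preliminaries}

Let $\F$ be a nonempty countable set. For $f\in\F$ and $i\in[n]$, let $q_{f,i}$
be a probability density with respect to a $\sigma$-finite measure $\nu_i$. Let
$Q_f$ be the distribution with density $q_f(z^n)=\prod_iq_{f,i}(z_i)$ with
respect to $\nu=\bigotimes_i\nu_i$. For a penalty $\Gamma:\F\to\reals$, the
\emph{Shtarkov integral} is
\[
S(\F,\Gamma):=\int\sup_{f\in\F}e^{-\Gamma(f)}q_f(z^n)\,d\nu(z^n),
\qquad S(\F):=S(\F,0).
\]
The minimax individual-sequence regret under log-loss equals $\log S(\F)$
\citep{shtarkov}. Countability serves only to ensure measurability, and we omit
the argument $\F$ when it is clear. Logarithms are natural. The letters $c,C$
denote positive universal constants, and $\lesssim$ hides such a constant.

Let $b\in[0,\infty]$ be the least number such that $q_{f,i}\le e^bq_{g,i}$
almost everywhere for all $f,g,i$, with $b=\infty$ if there is none. Let
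\[
\Lambda:=\max_{i\in[n]}\int\sup_{f\in\F}q_{f,i}\,d\nu_i .
\]
Since $\Lambda\le S\le\Lambda^n$, the regret is finite exactly when $\Lambda$
is. On a finite alphabet, $\Lambda$ is at most the size of the alphabet.

\paragraph{The learning setting}
Here $Z_1,\dots,Z_n$ are i.i.d.\ with law $P$ and density $p$. Each $f\in\F$ has
a loss $\ell_f$ and an excess loss $R_f=\ell_f-\ell_{f^*}$, where $f^*$
minimizes the risk over $\F$. For $\eta>0$, \citet{gm} define
\[
q_{f,i}:=\frac{p\,e^{-\eta R_f}}{\E_P[e^{-\eta R_f}]},
\qquad \comp_\eta(\F):=\eta^{-1}\log S(\F).
\]
We assume that the denominators are finite. By \emph{bounded loss} we mean
their condition
\begin{equation}\tag{A1}\label{eq:A1}
|\ell_f(Z)-\ell_g(Z)|\le\tfrac12\quad\text{almost surely, for all }f,g\in\F .
\end{equation}
It implies $b\le\eta$, because
$q_{f,i}/q_{g,i}=e^{\eta(\ell_g-\ell_f)}/\E_{Q_g}[e^{\eta(\ell_g-\ell_f)(Z_i)}]$.

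\subsection{Local Complexity, Offset Complexity and Entropy}

Let $U$ be a product distribution with densities $u_i$. For $Z^n\sim U$, write
$L_{f,i}:=q_{f,i}(Z_i)/u_i(Z_i)$. When every $\log L_{f,i}$ is integrable, put
\[
W(\F,U):=\E_U\sup_{f\in\F}\sum_{i=1}^n\bigl(\log L_{f,i}-\E_U\log L_{f,i}\bigr).
\]
In the learning setting, fix $f_0\in\F$, let
$\G:=\{\ell_{f_0}-\ell_f:f\in\F\}$, and draw $Z^n\sim Q_{f_0}$. The quantities in
\eqref{eq:gm} are
\[
T_n:=\sup_{g\in\G}\sum_{i=1}^n\bigl(g(Z_i)-\E g(Z_i)\bigr),\qquad
\rad_n(\G):=\E\sup_{g\in\G}\Bigl|\frac1n\sum_{i=1}^n\epsilon_ig(Z_i)\Bigr|,
\]
with independent uniform signs $\epsilon_i$. Thus $W(\F,Q_{f_0})=\eta\E[T_n]$.

For unbounded families we use the \emph{offset complexity}
\begin{equation}\label{eq:M}
M(\F):=\sup_{I\subseteq[n]}\ \sup_U\ \E_U\sup_{f\in\F}
\sum_{i\in I}\log\frac{1+L_{f,i}}2 ,
\end{equation}
where $U$ ranges over all product distributions with densities. The summands
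are those of the classical analysis of maximum likelihood \citep{bm93,vdg}.
They are at least $-\log2$ and have nonpositive mean. The choice $I=\emptyset$
shows that $M\ge0$.

Finally, let $\Hel^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2$ and
$d^2(f,g):=\sum_i\Hel^2(q_{f,i},q_{g,i})$. Let $N(\varepsilon)$ be the least
number of cells in a partition of $\F$ into sets of $d$-diameter at most
$\varepsilon$, and put
\[
\Ent(\F):=\inf_{\varepsilon\ge0}\bigl\{\log N(\varepsilon)+\varepsilon^2\bigr\}.
\]
We use that $\Hel$ is a metric, that $\Hel^2$ is jointly convex, and the
standard inequalities \citep[see][]{bm98}
\begin{equation}\label{eq:klh}
2\Hel^2(p,q)\le\KL(p\|q),\qquad\quad
\KL(p\|q)\le2(2+t)\Hel^2(p,q)\ \text{ if }p\le e^tq .
\end{equation}

\section{First Main Result: Bounding NML Complexity by an Expected Supremum}
\label{sec:first}

\begin{theorem}\label{thm:first}
Let $U$ be a product distribution that dominates every $Q_f$. Let $\Gamma$ be
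any penalty and let $\kappa\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $L_{f,i}\le\kappa$ and $\log L_{f,i}$ is integrable for all $f,i$, then
\[
\log S(\F,\Gamma)\le\E_U\sup_{f\in\F}\Bigl\{\kappa\sum_{i=1}^n
\bigl(\log L_{f,i}-\E_U\log L_{f,i}\bigr)-\Gamma(f)\Bigr\}.
\]
In particular, $\log S(\F)\le\kappa W(\F,U)$.
\item With no further assumption,
\[
\log S(\F,\Gamma)\le\E_U\sup_{f\in\F}\Bigl\{\kappa\sum_{i=1}^n
\bigl(\max\{L_{f,i},1/\kappa\}-1\bigr)-\Gamma(f)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

We have $S(\F,\Gamma)=\E_U\sup_fe^{-\Gamma(f)}\prod_iL_{f,i}$. The theorem
therefore follows from the next lemma, with $a_f=-\Gamma(f)$,
$h_{f,i}=\log L_{f,i}$ and $r_{f,i}=\max\{L_{f,i},1/\kappa\}$.

\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_n$ be independent, let $\kappa\ge1$, and let $a_f\in\reals$ for
$f$ in a countable set. Let $h_{f,i}$ and $r_{f,i}$ be integrable functions of
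$Z_i$.
\begin{enumerate}[label=(\alph*)]
\item If $e^{h_{f,i}}\le\kappa$ and $\E e^{h_{f,i}}\le1$ for all $f,i$, then
\[
\log\E\sup_f\exp\Bigl(a_f+\sum_ih_{f,i}\Bigr)
\le\E\sup_f\Bigl\{a_f+\kappa\sum_i(h_{f,i}-\E h_{f,i})\Bigr\}.
\]
\item If $r_{f,i}\ge1/\kappa$ and $\E r_{f,i}\ge1$ for all $f,i$, then
\[
\log\E\sup_fe^{a_f}\prod_ir_{f,i}
\le\E\sup_f\Bigl\{a_f+\kappa\sum_i(r_{f,i}-1)\Bigr\}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:key}. Both sets of hypotheses are preserved
by convex combinations and allow arbitrary offsets $a_f$. These two properties
reduce the lemma to the case $n=1$, which takes a few lines.

\paragraph{Bounded losses}
Part (a) gives our improvement of \eqref{eq:gm}.

\begin{corollary}\label{cor:gm}
Under \eqref{eq:A1}, for every $\eta>0$ and every $f_0\in\F$,
\[
\E[T_n]-\frac{n\eta}8\ \le\ \comp_\eta(\F)\ \le\ e^\eta\E[T_n]
\ \le\ 2e^\eta n\rad_n(\G).
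\]
\end{corollary}

\begin{proof}
The middle inequality is Theorem~\ref{thm:first}(a) with $U=Q_{f_0}$ and
$\kappa=e^\eta$. The last is symmetrization. For the first, Jensen's inequality
gives, for any family with $b<\infty$,
\begin{equation}\label{eq:jensen}
\log S(\F)\ge\E_{Q_{f_0}}\sup_{f\in\F}\log\frac{q_f}{q_{f_0}}
\ge W(\F,Q_{f_0})-\sup_{f\in\F}\KL(Q_{f_0}\|Q_f).
\end{equation}
With $g=(\ell_{f_0}-\ell_f)(Z_1)$, the divergence equals
$n\log\E_{Q_{f_0}}e^{\eta(g-\E g)}$. This is at most $n\eta^2/8$ by Hoeffding's
lemma.
\end{proof}

\paragraph{Unbounded losses}
Put $L'_{f,i}:=\max\{L_{f,i},1/2\}$. For $x\ge0$ we have
$(1-\sqrt x)^2-(\frac12-x)=2(\sqrt x-\frac12)^2\ge0$, and hence
$\E_UL'_{f,i}-1=\E_U(\frac12-L_{f,i})_+\le2\Hel^2(q_{f,i},u_i)$. Part (b) with
$\kappa=2$ now gives a bound of the same shape as \eqref{eq:gm} for an
arbitrary family:
\[
\log S(\F)\le2\E_U\sup_{f\in\F}\sum_{i=1}^n\bigl(L'_{f,i}-\E_UL'_{f,i}\bigr)
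+4\sup_{f\in\F}\sum_{i=1}^n\Hel^2(q_{f,i},u_i).
\]

\paragraph{Optimality of the constant}
The factor $\kappa$ in part (a) cannot be lowered for any $\kappa>1$. Take
$n=1$, $U=\Ber(\delta)$, and the two distributions $\Ber(\kappa\delta)$ and
$\Ber((\kappa-t)\delta)$, where $0<t<\kappa-1$. Then $S=1+t\delta$, and
$W=\delta\log\frac{\kappa}{\kappa-t}+O(\delta^2)$ as $\delta\to0$. Letting
$\delta\to0$ and then $t\to0$ gives $(\log S)/W\to\kappa$.

\section{Two-Sided Bounds on the Maximal Complexity}\label{sec:twosided}

\subsection{Preliminaries}

We first record that the regret controls Hellinger entropy, by a standard
testing argument. Related lower bounds for the redundancy appear in \citet{ho}
and \citet{mourtada}.

\begin{lemma}\label{lem:ent}
If $S<\infty$, there is $\varepsilon\ge0$ with $\log N(\varepsilon)\le3\log S$
and $\varepsilon^2\le12\log S$.
\end{lemma}

\begin{proof}
For all $f,g$ we have
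$\int\min\{q_f,q_g\}\le\int\sqrt{q_fq_g}\le e^{-d^2(f,g)}$.

Suppose that $S\le3/2$. Then
$e^{-d^2(f,g)}\ge2-\int\max\{q_f,q_g\}\ge2-S\ge S^{-2}$. So one cell suffices at
$\varepsilon^2=2\log S$.

Suppose that $S>3/2$, so that $s:=\log(2S)\le3\log S$. If $\F$ contained
$m=\lfloor2S\rfloor+1$ points with pairwise $d^2>s$, then integrating
$\max_jx_j\ge\sum_jx_j-\sum_{j<l}\min\{x_j,x_l\}$ would give
\[
S\ge m-\frac{m(m-1)}{4S}\ge\frac m2>S .
\]
A maximal set with pairwise $d^2>s$ therefore has at most $2S$ points. Its
Voronoi cells have diameter at most $\varepsilon:=2\sqrt s$.
\end{proof}

\subsection{Second Main Result: Universal Constants for Bounded Losses}

Write $\F(g,\varepsilon):=\{f\in\F:d(f,g)\le\varepsilon\}$ and define
\[
\Psi(\F):=\inf_{\varepsilon\ge0}\Bigl\{\log N(\varepsilon)
+\sup_{g\in\F}W\bigl(\F(g,\varepsilon),Q_g\bigr)\Bigr\}.
\]
In the learning setting, the second term is $\eta$ times the largest $H$-local
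complexity of a ball of radius $\varepsilon$.

\begin{theorem}\label{thm:second}
If $b<\infty$, then
\[
\frac{\Psi(\F)}{52+24b}\le\log S(\F)\le e^b\,\Psi(\F).
\]
In particular, under \eqref{eq:A1} and for $\eta\le1$, we have
$\Psi(\F)/76\le\eta\comp_\eta(\F)\le e\,\Psi(\F)$.
\end{theorem}

The theorem has no additive constants, so it is also informative when the
regret is close to zero. Its form is modelled on the Gaussian theorem of
\citet{mourtada}.

\begin{proof}
Partition $\F$ into $N(\varepsilon)$ cells $\F_k$ of diameter at most
$\varepsilon$. Since $S(\F)\le\sum_kS(\F_k)$,
\begin{equation}\label{eq:cells}
\log S(\F)\le\log N(\varepsilon)+\max_k\log S(\F_k).
\end{equation}
Each cell lies in some $\F(g,\varepsilon)$. Theorem~\ref{thm:first}(a) with
$U=Q_g$ and $\kappa=e^b$ gives the upper bound.

For the lower bound, take $\varepsilon$ from Lemma~\ref{lem:ent}. By
\eqref{eq:jensen} applied to $\F(g,\varepsilon)$, and by \eqref{eq:klh},
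\[
W(\F(g,\varepsilon),Q_g)\le\log S(\F)+2(2+b)\varepsilon^2\le(49+24b)\log S(\F).
\]
Adding $\log N(\varepsilon)\le3\log S(\F)$ completes the proof.
\end{proof}

\subsection{Third Main Result: Arbitrary Product Families}

The upper bound in Theorem~\ref{thm:second} is exponential in $b$, and $b$ is
infinite for many natural families, including the full Bernoulli model. With
the offset complexity the dependence on $b$ becomes nearly linear. This in turn
allows $b$ to be replaced by $\log(n\Lambda)$.

\begin{theorem}\label{thm:third}
Let $\F$ be any family of product distributions with $S(\F)<\infty$, and put
$B:=2+\min\{b,\log(n\Lambda)\}$. Then
\begin{equation}\label{eq:third}
\max\Bigl\{\frac{\Ent(\F)}{15},\,M(\F)\Bigr\}\le\log S(\F)
\le\Ent(\F)+C\bigl(1+B\log B\cdot M(\F)\bigr).
\end{equation}
Moreover, with no entropy term,
\begin{equation}\label{eq:thirdb}
\log S(\F)\le C\bigl(1+B\log(nB)\cdot M(\F)\bigr).
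\end{equation}
If every $Q_f$ is i.i.d., both statements remain true when \eqref{eq:M} is
restricted to i.i.d.\ $U$.
\end{theorem}

For a fixed i.i.d.\ family, $\Lambda$ does not depend on $n$. Hence, whenever
the regret is finite, $1+\log S$ and $1+M$ differ by a factor $O(\log^2n)$ and
have the same polynomial growth exponent.

We outline the proof of the upper bounds in three steps. The details are in
Appendix~\ref{app:third}. In the first two steps, $\F$ is finite, $b<\infty$,
and $B$ is any number with $B\ge\max\{b,2\}$.

\paragraph{First step: Revealing an NML sample in random order.}
Draw $Y=(Y_1,\dots,Y_n)$ from the NML density $\mu:=\max_fq_f/S$, and let
$\hat f=\hat f(Y)$ maximize $q_f(Y)$. For $A\subseteq[n]$ and $i\notin A$, let
$\mu_{i|A}$ be the conditional density of $Y_i$ given $Y_A$, and put
\[
\varphi(i,A):=\E\log\frac{q_{\hat f,i}(Y_i)}{\mu_{i|A}(Y_i)} .
\]
Let $\varphi_j$ be the average of $\varphi(i,A)$ over all pairs with $|A|=j-1$.
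This is the expected regret of the NML strategy in round $j$ when the
coordinates arrive in random order.

\begin{lemma}\label{lem:profile}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\E\Hel^2(q_{\hat f,i},\mu_{i|A})\le\varphi(i,A)$ whenever $i\notin A$.
\item $2B\ge\varphi_1\ge\dots\ge\varphi_n\ge0$ and $\sum_j\varphi_j=\log S$.
\item If $\F$ has $d$-diameter at most $\varepsilon$, then
$n\varphi_1\le5B\log S+8B\varepsilon^2$.
\end{enumerate}
\end{lemma}

Part (i) uses the special form of the NML density. The quantity
$\varphi(i,A)$ is not a Kullback--Leibler divergence, because $\hat f$ depends
on $Y_i$, but it still controls Hellinger distance.

\paragraph{Second step: Bounding a block of rounds by $M$.}
On a block of rounds where $\varphi_j$ is nearly constant, the NML sample is
nearly a product sample given the past. Lemma~\ref{lem:key}(a) then transfers
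the regret on the block to the offset process.

\begin{lemma}\label{lem:block}
If $j\le k$ and $\varphi_k\ge(1-\frac1{480B})\varphi_j$, then
$\varphi_j+\dots+\varphi_k\le9M$.
\end{lemma}

\paragraph{Third step: Counting blocks and smoothing.}
In a cell whose squared diameter is below its regret,
Lemma~\ref{lem:profile}(iii) shows that $O(B\log B)$ blocks account for half of
the regret. For a general family, we mix every density with a small multiple of
the envelope. This reduces $b$ to $O(1+\log(n\Lambda))$ at a constant cost.

\medskip
The loss of a nearly logarithmic factor in \eqref{eq:third} cannot be avoided,
even for binary outcomes.

\begin{proposition}\label{prop:gap}
For infinitely many $n$ there is a family of product distributions on
$\{0,1\}^n$ with
\[
\Ent(\F)\le1,\qquad M(\F)\le C\log n\,\log\log n,\qquad
\log S(\F)\ge c\log^2n .
\]
\end{proposition}

Here $\Lambda\le2$, so \eqref{eq:third} loses a factor
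$O(\log n\log\log n)$, while a factor of order $\log n/\log\log n$ is necessary.
The construction is in Appendix~\ref{app:gap}.

\section{Properties and Applications}\label{sec:applications}

\subsection{Excess Risk of Penalized and Randomized Estimators}

We return to the learning setting. Following \citet{gm}, write $X\esi_\eta X'$ if
$\E e^{\eta(X-X')}\le1$. This implies $\E X\le\E X'$, and also
$X\le X'+\eta^{-1}\log(1/\delta)$ with probability at least $1-\delta$. The
annealed excess risk is $\ann_\eta(f):=-\eta^{-1}\log\E_Pe^{-\eta R_f}$, and we
write $R_f(Z^n):=\sum_iR_f(Z_i)$.

Fix a penalty $\Gamma$, a partition $\{\F_k\}$ of $\F$, and a prior $\pi$ on the
indices $k$. Let $k(f)$ be the index of the cell that contains $f$. Let
$\eta\,\Omega_k$ be the right-hand side of Theorem~\ref{thm:first}(a) or (b) for
$\F_k$, assumed finite. The part used, the distribution $U$ and the constant
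$\kappa$ may all depend on $k$.

\begin{corollary}\label{cor:risk}
Let $\hat\Pi$ be any data-dependent distribution on $\F$ for which the average
below is defined, and let $\hat\pi$ be the law of $k(f)$ under $\hat\Pi$. Then
\[
\E_{f\sim\hat\Pi}\Bigl[n\ann_\eta(f)-R_f(Z^n)-\frac{\Gamma(f)}\eta
-\Omega_{k(f)}\Bigr]\ \esi_\eta\ \frac{\KL(\hat\pi\|\pi)}\eta .
\]
\end{corollary}

\begin{proof}
We use the identity behind the first main result of \citet{gm}, namely
$\eta(n\ann_\eta(f)-R_f(Z^n))=\log(q_f(Z^n)/\prod_ip(Z_i))$. By
Theorem~\ref{thm:first}, the variable
\[
V_k:=e^{-\eta\Omega_k}\sup_{f\in\F_k}e^{-\Gamma(f)}
\frac{q_f(Z^n)}{\prod_ip(Z_i)}
\]
has mean at most $1$. The difference of the two sides, multiplied by $\eta$, is
at most $\E_{k\sim\hat\pi}\log V_k-\KL(\hat\pi\|\pi)\le\log\sum_k\pi(k)V_k$.
Now exponentiate and take expectations.
\end{proof}

Singleton cells, with $U=Q_f$, give the PAC-Bayesian bound of \citet{zhang}. A
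single cell gives an empirical process bound, which by
Theorem~\ref{thm:first}(b) needs no boundedness. Under a Bernstein condition we
obtain a bound on the excess risk itself. Write $Pg$ and $P_ng$ for the
population and sample means of $g$.

\begin{corollary}\label{cor:erm}
Assume \eqref{eq:A1}, and that $PR_f^2\le B_0(PR_f)^\beta$ for all $f$, where
$\beta\in[0,1]$. Let $\hat f$ minimize $P_n\ell_f+\mathrm{pen}(f)$ for some
function $\mathrm{pen}:\F\to\reals$. For $\gamma>0$ and
$\eta=\min\{1,\gamma^{1-\beta}/B_0\}$,
\[
PR_{\hat f}\ \esi_{n\eta/5}\ 3\gamma+5\,\mathrm{pen}(f^*)
+\E\sup_{f\in\F}\bigl\{5e\,(P-P_n)R_f-PR_f-5\,\mathrm{pen}(f)\bigr\}.
\]
\end{corollary}

\begin{proof}
We have $e^{-x}\le1-x+\frac35x^2$ for $x\ge-\frac12$, and
$\gamma^{1-\beta}x^\beta\le\gamma+x$ for $x\ge0$. Hence
$\ann_\eta(f)\ge\frac25PR_f-\frac35\gamma$. Apply Corollary~\ref{cor:risk} with
one cell and $\Gamma(f)=n\eta(PR_f/5+\mathrm{pen}(f))$, using
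Theorem~\ref{thm:first}(a) with $U=P^n$ and $\kappa=e$. The claim follows
because $P_nR_{\hat f}+\mathrm{pen}(\hat f)\le\mathrm{pen}(f^*)$.
\end{proof}

Without a penalty, bounds of this type are familiar from localized empirical
process theory \citep{bartlett}. Corollary~\ref{cor:erm} shows that the NML
approach reaches them with no covering number. Any estimate of the expected
supremum can be substituted, including one from generic chaining, an extension
that \citet{gm} asked about.

\subsection{Rademacher Complexity Admits No Converse}\label{sec:rad}

Theorem~\ref{thm:second} fails if $\E[T_n]$ is replaced by $n\rad_n$, whatever
partition is used. Fix $n$ and $\eta=1$. Let $P$ be uniform on $[m]$, and let
$\ell_A=\frac12\mathbf 1_A$ for $A\subseteq[m]$ with $|A|\le n$. Then
$q_{A,i}\le p/(1-n/m)$, so $\comp_1(\F)\to0$ as $m\to\infty$.

Now take any partition into $N$ cells $\F_k$ with centres $f_k$ and loss classes
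$\G_k$. Put $X_k:=\max_{A\in\F_k}\sum_i\epsilon_i\ell_A(Z_i)$, where
$Z^n\sim P^n$. The sample points are distinct with probability $1-o(1)$, so
$\E\max_kX_k\ge n/4-o(1)$. Changing one pair $(\epsilon_i,Z_i)$ changes $X_k$ by
at most $1$, so the bounded differences inequality gives
\[
\E\max_kX_k\le\max_k\E X_k+\sqrt{\tfrac n2\log N}
\le\max_k\E X_k+\frac n8+\log N .
\]
Subtracting $\ell_{f_k}$ and replacing $P^n$ by $Q_{f_k}$ changes $\E X_k$ by
$O(n^3/m)$. Therefore $\log N+\max_kn\rad_n(\G_k)\ge n/8-o(1)$, uniformly over
partitions.

\subsection{Relation to Talagrand's Inequality}

Lemma~\ref{lem:key}(a) implies a concentration inequality of the kind used to
prove \eqref{eq:gm}. Let $X_{f,i}\le1$ be centred functions of independent
$Z_i$. Put $X:=\sup_f\sum_iX_{f,i}$, $\sigma^2:=\sup_f\sum_i\E X_{f,i}^2$ and
$v:=2\E X+\sigma^2$, and suppose that $0<v<\infty$. Apply the lemma with
$h_{f,i}=tX_{f,i}-\log\E e^{tX_{f,i}}$, $a_f=\sum_i\log\E e^{tX_{f,i}}$ and
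$\kappa=e^t$. For $0<t<2$ this gives
\[
\log\E e^{t(X-\E X)}\le t(e^t-1)\E X+(e^t-1-t)\sigma^2\le\frac{vt^2}{2-t}.
\]
For $x>0$, the choice $t=2x/(2v+x)$ yields
$\Pr(X\ge\E X+x)\le\exp(-x^2/(2v+x))$. For comparison, Theorem~1.1(c) of
\citet{kr} has the denominator $2v+3x$ for variables in $[-1,1]$, and
\citet{bousquet} obtains $2v+2x/3$ in the i.i.d.\ case.

\section{Discussion and Future Work}\label{sec:discussion}

Several of our tools have precedents. Induction on the number of coordinates is
the method of \citet{talagrand} and \citet{maurey}. \citet{samson} derived sharp
deviation bounds for suprema from infimum-convolution inequalities of Maurey's
type. \citet{kr} compensate each sum by its log-Laplace transform in their study
of lower tails, and they average over the conditional law of the maximizer, as
our induction does. The feature of Lemma~\ref{lem:key} that matters here is that
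the compensation is exact, so that no variance term remains.

Conditioning on random coordinates to make a measure nearly a product is known
as pinning or correlation rounding \citep{montanari,rt}. \citet{jkr} use it for
mean-field approximation of free energies, and Theorem~\ref{thm:third} can be
read as a multiplicative mean-field approximation of $\log S$. The decomposition
\eqref{eq:cells} was used by \citet{oh} and \citet{gm}.

Three questions remain open. The first is to close the gap of order
$(\log\log n)^2$ between Theorem~\ref{thm:third} and
Proposition~\ref{prop:gap}. The second is whether some other tractable quantity
gives universal constants for all product families; the proposition rules this
out only for $\Ent+M$. The third is to treat experts that depend on the past,
for which the coordinates can no longer be revealed in random order.

\section*{Glossary}
\begin{center}
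\begin{tabular}{ll}
\toprule
$S(\F,\Gamma)$, $S(\F)$ & Shtarkov integral with and without a penalty\\
$\comp_\eta(\F)$ & $\eta^{-1}\log S(\F)$ in the learning setting\\
$b$, $\Lambda$ & bound on log-likelihood ratios; largest one-letter Shtarkov
integral\\
$L_{f,i}$ & likelihood ratio $q_{f,i}(Z_i)/u_i(Z_i)$\\
$W(\F,U)$ & expected supremum of the centred log-likelihood ratio\\
$M(\F)$ & offset complexity, defined in \eqref{eq:M}\\
$N(\varepsilon)$ & least number of cells of $d$-diameter at most $\varepsilon$\\
$\Ent(\F)$ & $\inf_\varepsilon\{\log N(\varepsilon)+\varepsilon^2\}$\\
$\Psi(\F)$ & $\inf_\varepsilon\{\log N(\varepsilon)
+\sup_gW(\F(g,\varepsilon),Q_g)\}$\\
$\varphi_j$ & expected NML regret in round $j$, in random order\\
\bottomrule
\end{tabular}
\end{center}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

For each $n$, monotone convergence reduces the countable case to the case of a
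finite index set $\F$.

\paragraph{Part (a) for $n=1$.}
We drop the index $i$. Put $G:=\max_f(a_f+h_f)$ and $m:=\log\E e^G$. The
right-hand side of the claim is at least $\max_fa_f$, so we may assume that
$m>\max_fa_f$. Then $\rho:=e^{G-m}$ satisfies $\E\rho=1$ and $0<\rho\le\kappa$.
For every $f$, Jensen's inequality gives
$\E[\rho(h_f-\log\rho)]\le\log\E e^{h_f}\le0$. Since $G-a_f-h_f\ge0$,
\[
m=\E[\rho(G-\log\rho)]\le a_f+\E[\rho(G-a_f-h_f)]\le a_f+\kappa\E[G-a_f-h_f].
\]
Rearranging, and adding $\kappa h_f$ to both sides,
\[
a_f+\kappa(h_f-\E h_f)\ge m+\kappa(a_f+h_f-\E G).
\]
The maximum over $f$ of the right side is $m+\kappa(G-\E G)$, which has mean $m$.

\paragraph{Part (b) for $n=1$.}
Adding a constant to all $a_f$ shifts both sides equally, so we may assume that
$\max_fa_f=0$. Then $\rho:=\max_fe^{a_f}r_f$ satisfies $\kappa\rho\ge1$ and
$\E\rho\ge1$. If $f$ attains this maximum at a given point, then at that point
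\[
\kappa r_f-\kappa\rho=\kappa\rho(e^{-a_f}-1)\ge e^{-a_f}-1\ge-a_f .
\]
Hence $\max_f(a_f+\kappa r_f)\ge\kappa\rho$, and
$\E\max_f\{a_f+\kappa(r_f-1)\}\ge\kappa(\E\rho-1)\ge\log\E\rho$.

\paragraph{Induction step.}
In case (a), let $\xi_{f,i}:=\kappa(h_{f,i}-\E h_{f,i})$. In case (b), let
$\xi_{f,i}:=\kappa(r_{f,i}-1)$ and $h_{f,i}:=\log r_{f,i}$. For
$v\in\reals^\F$ define
\[
\Phi(v):=\E\max_f\Bigl\{a_f+v_f+\sum_{i\ge2}\xi_{f,i}\Bigr\}.
\]
The right-hand side of the claim is $\E\Phi(\xi_{\cdot,1})$. Conditionally on
$Z_1$, apply the induction hypothesis with offsets $a_f+h_{f,1}$. This bounds
the left-hand side by $\log\E\exp\Phi(h_{\cdot,1})$. It remains to prove that
\begin{equation}\label{eq:step}
\log\E\exp\Phi(h_{\cdot,1})\le\E\Phi(\xi_{\cdot,1}).
\end{equation}

For a measurable $\F$-valued function $s$ of $(Z_2,\dots,Z_n)$, put
$A_s:=\E[a_s+\sum_{i\ge2}\xi_{s,i}]$ and $\pi_s(f):=\Pr(s=f)$. Then
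\[
\Phi(v)=\sup_s\Bigl\{A_s+\sum_f\pi_s(f)v_f\Bigr\}.
\]
The pairs $(A_s,\pi_s)$ lie in a finite-dimensional space, so a single countable
set of functions $s$ realizes this supremum for all $v$.

In case (a), the functions $h_s:=\sum_f\pi_s(f)h_{f,1}$ satisfy
$e^{h_s}\le\kappa$ and $\E e^{h_s}\le1$, by convexity. Also
$\kappa(h_s-\E h_s)=\sum_f\pi_s(f)\xi_{f,1}$. So \eqref{eq:step} is the case
$n=1$ for the family $(A_s,h_s)$.

In case (b), the functions $r_s:=\sum_f\pi_s(f)r_{f,1}$ satisfy $r_s\ge1/\kappa$
and $\E r_s\ge1$. Also $\sum_f\pi_s(f)h_{f,1}\le\log r_s$ by concavity, and
$\kappa(r_s-1)=\sum_f\pi_s(f)\xi_{f,1}$. So \eqref{eq:step} follows from the
case $n=1$ for the family $(A_s,r_s)$. \qed

\subsection{Proof of the Third Main Result, Theorem~\ref{thm:third}}
\label{app:third}

In the proofs of the two lemmas, $\F$ is finite and $B\ge\max\{b,2\}$. We take
one member of the family as the base measure and modify the densities on null
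sets. Then all densities are positive, $q_{f,i}\le e^Bq_{g,i}$ everywhere, and
all logarithms below are bounded. We write $-i$ for $[n]\setminus\{i\}$.

Let $\sigma$ be a uniform random permutation of $[n]$, independent of $Y$, and
put $A_j:=\{\sigma_1,\dots,\sigma_{j-1}\}$. By symmetry,
\begin{equation}\label{eq:sym}
\E_\sigma\varphi(\sigma_l,A_j)=\varphi_j\qquad\text{for all }l\ge j .
\end{equation}
For $A\subseteq A'$ and $i\notin A'$, the term containing $\hat f$ cancels in
the following difference:
\begin{equation}\label{eq:diff}
\varphi(i,A)-\varphi(i,A')=\E\log\frac{\mu_{i|A'}(Y_i)}{\mu_{i|A}(Y_i)}
=\E\KL(\mu_{i|A'}\|\mu_{i|A})\ge0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Fix $i$. Put $w_f:=\prod_{l\ne i}q_{f,l}(Y_l)$ and
$K:=\int\max_fw_fq_{f,i}\,d\nu_i$, so that
\[
\mu_{i|-i}(y)=K^{-1}\max_fw_fq_{f,i}(y).
\]
With $w:=\max_fw_f$ we have $w\le K\le e^Bw$. For every $g\in\F$ we also have
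$e^{-B}wq_{g,i}\le\max_fw_fq_{f,i}\le e^Bwq_{g,i}$. Since $\mu_{i|A}$ is a
conditional average of $\mu_{i|-i}$, it follows that
\begin{equation}\label{eq:ratio}
e^{-2B}q_{g,i}\le\mu_{i|A}\le e^Bq_{g,i}
\qquad\text{for all }g\in\F\text{ and }A\not\ni i .
\end{equation}

(i) For every $y$ we have $q_{\hat f,i}(y)\le(K/w_{\hat f})\,\mu_{i|-i}(y)$.
Equality holds at $y=Y_i$, because $\hat f$ maximizes $w_fq_{f,i}(Y_i)$. Hence
\[
\KL(q_{\hat f,i}\|\mu_{i|-i})\le\log\frac K{w_{\hat f}}
=\log\frac{q_{\hat f,i}(Y_i)}{\mu_{i|-i}(Y_i)} .
\]
Taking expectations and using \eqref{eq:klh},
\begin{equation}\label{eq:loo}
2\E\Hel^2(q_{\hat f,i},\mu_{i|-i})\le\varphi(i,-i).
\end{equation}
By \eqref{eq:klh} and \eqref{eq:diff},
$2\E\Hel^2(\mu_{i|-i},\mu_{i|A})\le\varphi(i,A)-\varphi(i,-i)$. Adding these two
bounds proves (i), since
$\Hel^2(p,p'')\le2\Hel^2(p,p')+2\Hel^2(p',p'')$.

(ii) The bound $\varphi_1\le2B$ follows from \eqref{eq:ratio}. Monotonicity
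follows from \eqref{eq:sym} and \eqref{eq:diff}, and nonnegativity from (i). For
every $\sigma$, the chain rule gives
$\sum_j\varphi(\sigma_j,A_j)=\E\log(q_{\hat f}(Y)/\mu(Y))=\log S$.

(iii) Fix $g\in\F$. By \eqref{eq:diff},
\begin{align*}
\varphi(i,\emptyset)-\varphi(i,-i)
&=\E\KL(\mu_{i|-i}\|q_{g,i})-\KL(\mu_{i|\emptyset}\|q_{g,i})\\
&\le4B\E\Hel^2(\mu_{i|-i},q_{g,i})\\
&\le4B\varphi(i,-i)+8B\E\Hel^2(q_{\hat f,i},q_{g,i}).
\end{align*}
The second line uses \eqref{eq:klh}, \eqref{eq:ratio} and $B\ge2$. The third
uses the triangle inequality and \eqref{eq:loo}. Summing over $i$ gives
$n\varphi_1\le(1+4B)n\varphi_n+8B\varepsilon^2$. Finally,
$n\varphi_n\le\log S$ by (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $A:=A_j$, $I:=\{\sigma_j,\dots,\sigma_k\}$ and $m:=k-j+1$. Condition on
$\sigma$ and $Y_A$. Let $\mu_{I|A}$ be the conditional law of $Y_I$, and let $U$
be the product of its marginals $u_i:=\mu_{i|A}$, $i\in I$. Define
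\[
\psi_{f,i}:=\log\frac{q_{f,i}+u_i}{2u_i},\qquad
D_{f,i}:=-\E_U\psi_{f,i}=\KL\Bigl(u_i\Big\|\frac{q_{f,i}+u_i}2\Bigr).
\]
Then $\E_Ue^{\psi_{f,i}}=1$ and $0\le D_{f,i}\le\log2$. By \eqref{eq:ratio},
$-\log2\le\psi_{f,i}\le2B$. Moreover,
\begin{equation}\label{eq:psi}
\psi_{f,i}\ge\frac12\log\frac{q_{f,i}}{u_i},\qquad
D_{f,i}\le(2+\log2)\Hel^2(q_{f,i},u_i)\le3\Hel^2(q_{f,i},u_i).
\end{equation}
The first inequality is that of the arithmetic and geometric means. The second
follows from \eqref{eq:klh} with $t=\log2$ and the convexity of $\Hel^2$.

\emph{An exponential moment under $U$.}
Let $\lambda:=1/(60B)$ and $\kappa:=e^{1/20}$. The function
$\chi(x):=(e^x-1-x)/x^2$ is increasing, with $\chi(0)=1/2$ and
$\chi(-\log2)>1/4$. Hence $\chi(\lambda x)\le2\chi(x)$ for $x\ge-\log2$, and
\[
\E_Ue^{\lambda\psi_{f,i}}
\le1-\lambda D_{f,i}+2\lambda^2\E_U\bigl[e^{\psi_{f,i}}-1-\psi_{f,i}\bigr]
=1-\lambda(1-2\lambda)D_{f,i}.
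\]
So $h_{f,i}:=\lambda\psi_{f,i}+\lambda(1-2\lambda)D_{f,i}$ satisfies
$\E_Ue^{h_{f,i}}\le1$ and $h_{f,i}\le3\lambda B=\log\kappa$. Take
$a_f:=-\kappa\lambda\sum_{i\in I}D_{f,i}$. Then
\begin{align*}
a_f+\kappa\sum_{i\in I}(h_{f,i}-\E_Uh_{f,i})
&=\kappa\lambda\sum_{i\in I}\psi_{f,i},\\
a_f+\sum_{i\in I}h_{f,i}
&=\lambda\sum_{i\in I}\bigl(\psi_{f,i}-(\kappa-1+2\lambda)D_{f,i}\bigr).
\end{align*}
Since $\kappa-1+2\lambda\le1/12$, Lemma~\ref{lem:key}(a) and the definition of
$M$ give
\[
\log\E_Ue^{\lambda G}\le\kappa\lambda M,\qquad\text{where }
G(z_I):=\max_f\sum_{i\in I}\Bigl(\psi_{f,i}(z_i)-\frac{D_{f,i}}{12}\Bigr).
\]

\emph{Change of measure.}
By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
\E[G(Y_I)\mid\sigma,Y_A]\le\kappa M+60B\,\KL(\mu_{I|A}\|U).
\end{equation}
We now average over $\sigma$ and $Y_A$. On the left, bound the maximum from
below by its value at $\hat f$. By \eqref{eq:psi}, Lemma~\ref{lem:profile}(i)
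and \eqref{eq:sym},
\[
\E G(Y_I)\ge\E_\sigma\sum_{i\in I}\Bigl(\frac12-\frac14\Bigr)\varphi(i,A)
=\frac{m\varphi_j}4 .
\]
On the right, the chain rule, \eqref{eq:diff} and \eqref{eq:sym} give
\[
\E\KL(\mu_{I|A}\|U)=\sum_{l=j}^k(\varphi_j-\varphi_l)\le\frac{m\varphi_j}{480B}.
\]
Thus \eqref{eq:dv} yields $m\varphi_j/4\le\kappa M+m\varphi_j/8$. Therefore
$\varphi_j+\dots+\varphi_k\le m\varphi_j\le8\kappa M\le9M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
\emph{Lower bound.}
Lemma~\ref{lem:ent} gives $\Ent\le15\log S$. For $A\subseteq[n]$, integrating out
the other coordinates shows that $\int\sup_f\prod_{i\in A}q_{f,i}\le S$. By
expanding the product, we get for all $I$ and $U$ that
\[
\E_U\sup_f\prod_{i\in I}\frac{1+L_{f,i}}2
\le2^{-|I|}\sum_{A\subseteq I}\int\sup_f\prod_{i\in A}q_{f,i}\le S .
\]
Jensen's inequality gives $M\le\log S$.

\emph{Reduction to finite families.}
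The quantities $\Ent$, $M$, $b$ and $\Lambda$ do not increase on passing to a
subfamily, and $S(\F)$ is the supremum of $S$ over finite subfamilies. For the
upper bounds we may therefore assume that $\F$ is finite.

\emph{Bounded ratios.}
Suppose that $b<\infty$, and let $B$ be any number with $B\ge\max\{b,2\}$. Split
$1,\dots,n$ greedily, from the left, into maximal blocks that satisfy the
hypothesis of Lemma~\ref{lem:block}. The first value of each block is at most
$e^{-1/(480B)}$ times the first value of the preceding block. For $\tau>0$, at
most $1+480B\log_+(\varphi_1/\tau)$ blocks therefore start above $\tau$, where
$\log_+:=\max\{\log,0\}$. All terms in the other blocks are at most $\tau$. By
Lemma~\ref{lem:profile}(ii) and Lemma~\ref{lem:block},
\begin{equation}\label{eq:count}
\log S\le n\tau+9M\bigl(1+480B\log_+(\varphi_1/\tau)\bigr).
\end{equation}
Taking $\tau=1/n$ and using $\varphi_1\le2B$ gives \eqref{eq:thirdb}.

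Next, let $\F'\subseteq\F$ have diameter at most $\varepsilon$, and suppose that
$\log S(\F')>\varepsilon^2$. Lemma~\ref{lem:profile}(iii), applied to $\F'$, gives
$n\varphi_1\le13B\log S(\F')$. Apply \eqref{eq:count} to $\F'$ with
$\tau=\log S(\F')/(2n)$ to get
\[
\log S(\F')\le18M(\F')\bigl(1+480B\log(26B)\bigr).
\]
So every $\F'$ of diameter at most $\varepsilon$ satisfies
$\log S(\F')\le\varepsilon^2+CB\log B\cdot M(\F)$. Together with
\eqref{eq:cells}, this gives the upper bound in \eqref{eq:third}. The theorem is
thus proved when $b\le\log(n\Lambda)$.

\emph{General families.}
Now let $B=2+\log(n\Lambda)$ and $\delta:=1/(2n^2\Lambda)$. Let $\bar q_i$ be the
probability density proportional to $\max_fq_{f,i}$. Define a family
$\tilde\F$ by $\tilde q_{f,i}:=(1-\delta)q_{f,i}+\delta\bar q_i$. It has the
following properties.
\begin{itemize}
\item Since $\delta\bar q_i\le\tilde q_{f,i}\le\Lambda\bar q_i$, its
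log-likelihood ratios are at most $\log(\Lambda/\delta)\le2B$.
\item We have $S(\tilde\F)\ge(1-\delta)^nS(\F)\ge S(\F)/2$.
\item By joint convexity of $\Hel^2$, we have $\Ent(\tilde\F)\le\Ent(\F)$.
\item We have $M(\tilde\F)\le M(\F)+n\delta$, because
\[
\frac{\tilde q_{f,i}+u_i}{2u_i}
\le\frac{q_{f,i}+u_i}{2u_i}\Bigl(1+\frac{\delta\bar q_i}{u_i}\Bigr)
\qquad\text{and}\qquad
\E_U\log\Bigl(1+\frac{\delta\bar q_i}{u_i}\Bigr)\le\delta .
\]
\end{itemize}
Apply the bounded case to $\tilde\F$, with $2B$ in place of $B$. Since
$n\delta=1/(2n\Lambda)$, the quantity $n\delta\,B\log(2nB)$ is bounded by a
universal constant. Both upper bounds follow.

Finally, suppose that every $Q_f$ is i.i.d. The same then holds for subfamilies
and for $\tilde\F$, so their NML densities are exchangeable. The densities
$\mu_{i|A}$, $i\notin A$, therefore coincide, and the proof of
Lemma~\ref{lem:block} uses only i.i.d.\ $U$.
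\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $m$ be a large multiple of $8$, and put $n:=2^m$, $k:=m/8$ and
$\theta:=n^{-3/4}$. Index the coordinates by $\mathbb F_2^m$, and fix a
nondegenerate alternating bilinear form $\omega$ on this space. Call a set $A$
\emph{isotropic} if $\omega(x,y)=0$ for all $x,y\in A$. Let $\F$ consist of all
isotropic sets of size at most $k$, including the empty set, and let
$q_{A,x}:=\Ber(\theta\mathbf 1_A(x))$.

\paragraph{Entropy.}
We have $d^2(A,A')\le2k\theta\le1$ for all $A,A'\in\F$. So $\Ent(\F)\le1$.

\paragraph{Regret.}
An isotropic set of size $j<k$ can be extended by one point in at least
$2^{m-j}-j\ge2^{m-k}$ ways. There are thus at least $2^{k(m-k)}/k!$ isotropic
sets of size $k$. For each such $A$, the outcome $\mathbf 1_A$ has probability
$\theta^k$ under $Q_A$. Hence $S\ge(\theta2^{m-k}/k)^k=(2^k/k)^k$, and
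$\log S\ge cm^2$.

\paragraph{Offset complexity.}
Fix $I$ and $u_x=\Ber(p_x)$ for $x\in I$. Let $s:=\sum_{x\in I}p_x$, and let
$X\subseteq I$ be the random set of coordinates equal to $1$. Checking the two
values of $Z_x$ shows that
\[
\log\frac{1+L_{A,x}}2\le\log\frac{1+L_{\emptyset,x}}2
+\mathbf 1\{x\in A\cap X\}\log\Bigl(1+\frac\theta{p_x}\Bigr).
\]
The first term on the right does not depend on $A$. By \eqref{eq:klh}, its mean
is
\[
-\KL\bigl(\Ber(p_x)\|\Ber(p_x/2)\bigr)
\le-\bigl(\sqrt{p_x}-\sqrt{p_x/2}\bigr)^2\le-p_x/12 .
\]
For the second term, split the coordinates into three groups.
\begin{itemize}
\item Those with $p_x>n^{-2/3}$ contribute at most $k\theta n^{2/3}\le1$ for
every $A$.
\item Those with $p_x<1/n$ contribute at most $\log(1+n\theta)\le m$ in
expectation, even if all of them are counted. This holds because
$p\log(1+\theta/p)$ increases with $p$.
\item Each coordinate in the remaining set $V$ contributes at most
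$\log(1+n\theta)\le m$.
\end{itemize}
With $K:=\max_{A\in\F}|A\cap X\cap V|\le k$, the expectation in \eqref{eq:M} is
therefore at most
\begin{equation}\label{eq:ex}
1+m+m\E K-s/12 .
\end{equation}
If $s\ge2m^2$, this is at most $1+m$. Suppose from now on that $s<2m^2$.

Let $J_{xy}:=(-1)^{\omega(x,y)}$. Since $\omega$ is nondegenerate, the rows of
$J$ are orthogonal, so $J$ has operator norm $\sqrt n$. For $j\ge2$, a union
bound gives
\[
\Pr(K\ge j)\le\sum_{x_1,\dots,x_j\in V}\ \prod_{a=1}^jp_{x_a}
\prod_{a<a'}\frac{1+J_{x_ax_{a'}}}2 .
\]
Expand the last product as an average over the $2^{\binom j2}$ graphs on $[j]$.
For the empty graph, the sum is at most $s^j$. For any other graph, choose an
edge and fix all variables except its two endpoints. Up to sign, the sum over
these two has the form $\sum_{x,y\in V}\alpha_xJ_{xy}\beta_y$ with
$|\alpha_x|=|\beta_x|=p_x$. Its absolute value is at most
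\[
\sqrt n\sum_{x\in V}p_x^2\le\sqrt n\,n^{-2/3}s=n^{-1/6}s .
\]
The other variables contribute a factor of at most $s^{j-2}$. Therefore
\[
\Pr(K\ge j)\le\bigl(2^{-(j-1)/2}s\bigr)^j+n^{-1/6}s^{j-1}.
\]
Take $j:=\lceil4\log_2m\rceil+5$. The first term is at most $2^{-j}\le m^{-4}$.
The second is at most $2^{-m/6}(2m^2)^{j-1}$, which is below $m^{-4}$ for large
$m$. Hence $\E K\le j+2km^{-4}\le C\log m$. By \eqref{eq:ex},
$M(\F)\le Cm\log m$. Since $m=\log_2n$, the proposition follows. \qed

\end{document}
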